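# Resonant Parameters of Heavy-Ball-Based Hard Thresholding Pursuit for Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Zhou, Sun and Tang proved that Heavy-Ball-Based Hard Thresholding Pursuit (SPR-HBHTP) recovers an $s$-sparse signal in $\mathbb R^n$ from $m$ real Gaussian magnitude measurements when it starts within relative distance $1/8$. We ask how small the correlation $\rho$ between the start and the signal can be, keeping their normalization of the length of the start. The answer depends on whether the step size $\alpha$ equals $\pi/(\pi-2)$ or the momentum $\beta$ equals $2/(\pi-2)$. For flat signals, $n\ge s^C$, small $\rho\ge s^{-1/2}$ and $m$ a small constant multiple of $\rho^{-6}s\log n$, we construct a start with correlation of order $\rho$ from which the method recovers the signal *if and only if* one of these two equalities holds. Other fixed parameters stall forever. At $(\alpha,\beta)=(\pi/(\pi-2),0)$, for any fixed signal, $O(\rho^{-4}s\log(en/s))$ measurements suffice for all starts with correlation at least $\rho$. For starts whose signs agree with the signal, $O(\rho^{-2}s\log(en/s))$ suffice. For flat signals and $s^{100}\le n\le e^s$, no parameters improve the last order within $n^{1/4}$ iterations. All statements hold with high probability.

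**Keywords:** sparse phase retrieval; Heavy-Ball method; Hard Thresholding Pursuit; basin of attraction; lower bounds

**MSC:** 90C26; 65K05; 94A12

## 1. Introduction

Sparse phase retrieval asks for an $s$-sparse vector $x\in\mathbb R^n$, up to sign, given
$$y=|Ax|,\qquad A=m^{-1/2}[a_1\ \cdots\ a_m]^T. \tag{1}$$
Throughout, the $a_i$ are independent standard Gaussian vectors.

Most nonconvex solvers compute a spectral estimate and then refine it. Examples are SPARTA [1], CoPRAM [2], projected amplitude flow [3,4], and the adaptation SPR-HTP [5] of Hard Thresholding Pursuit [6]. Li, Zhou, Sun and Tang [7] added Polyak's momentum [8] to SPR-HTP. They proved finite termination from any start within relative distance $1/8$, for $m\gtrsim s\log(n/s)$ and a range of step sizes $\alpha$ and momenta $\beta$. Like the other refinement results above, this is a local guarantee: it requires a correlation above $0.99$.

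Less is known about weakly correlated starts. Without sparsity, Waldspurger [9] studied stagnation points of alternating projections, and Zhang [10] and Chandrasekher, Pananjady and Thrampoulidis [11] analyzed convergence from random starts. Wang and Abernethy [12] showed that momentum shortens the approach to the local region. With sparsity, Wu and Rebeschini [13] exploited a single coordinate of relative size $\rho$, using $\rho^{-2}s\log n$ measurements up to logarithmic terms. A general start is harder to exploit, because its wrong coordinates may occupy the whole support and never give way. We know of no published lower bound for the basin of SPR-HBHTP.

Our starting point is a detail of the algorithm in [7]. Its start has length $\|y\|\approx\|x\|$, while a least-squares step from a weakly correlated point returns length about $(2/\pi)\|x\|$. This shrinkage enters the first support selection through the gradient, and the second through the momentum. To leading order, it cancels the current iterate exactly when
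$$\alpha=\alpha_*:=\frac{\pi}{\pi-2}\approx2.752\qquad\text{or}\qquad\beta=\beta_*:=\frac{2}{\pi-2}\approx1.752. \tag{2}$$
We call such parameters *resonant*. We prove three results.

- **An example that only resonant parameters solve (Theorem 1).** Let $x$ be flat, $n\ge s^C$, $s^{-1/2}\le\rho\le c$, and let $m$ be a small constant multiple of $\rho^{-6}s\log n$. There is a start with correlation of order $\rho$ from which recovery occurs exactly when (2) holds. The constants depend on $(\alpha,\beta)$.
- **Resonance enlarges the basin (Theorem 2).** At $(\alpha_*,0)$ and for any fixed signal, order $\rho^{-4}s\log(en/s)$ measurements suffice for all starts with correlation at least $\rho$. Order $\rho^{-2}s\log(en/s)$ suffices for sign-consistent starts, such as nonnegative starts for a nonnegative signal.
- **No parameters do better (Theorem 3).** For flat signals and $s^{100}\le n\le e^s$, order $\rho^{-2}s\log n$ is necessary for recovery from all sign-consistent starts within $n^{1/4}$ iterations.

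Three ideas come from elsewhere. Our trap is a stationary point of the kind studied by Beck and Eldar [14]. It uses irrelevant columns that happen to fit the data, an effect familiar from sparse regression [15]. The comparison with a restricted run in Theorem 3 follows Tropp and Gilbert [16].

Section 2 fixes notation and recalls the algorithm. Section 3 contains the theorems and proofs, Section 4 compares them with [7], and Section 5 lists what remains open.

## 2. Preliminary and Algorithms

### 2.1. Notations

We take $\|x\|=1$, where $\|\cdot\|$ is the Euclidean norm, and put
$$S=\operatorname{supp}x,\qquad \hat z=z/\|z\|,\qquad \operatorname{cor}(z)=|\langle\hat z,x\rangle|,\qquad \varepsilon=\sqrt{s\log(en/s)/m}.$$
The vector $z_J$ keeps the entries of $z$ in $J$ and is zero elsewhere. The $j$th column of $A$ is $A_j$, and $\odot$ is the entrywise product. The operator $H_s$ keeps $s$ entries of largest modulus, with ties broken by index.

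Let $\|\xi\|_*=\|H_s(\xi)\|$. For vectors, $O(\cdot)$ and $o(1)$ refer to this norm, which is equivalent to $\|\cdot\|$ on $O(s)$-sparse vectors. An expression such as $O(\varepsilon)v$ denotes a scalar multiple of $v$. The limit in $o(1)$ is $\varepsilon\to0$, uniformly in $x,n,s,m$.

The signal is *flat* if $|x_j|=s^{-1/2}$ on $S$. By changing the signs of columns, we take flat signals to be nonnegative. For $T_1\subset S$ of size $k$ we then write
$$\rho=\sqrt{k/s},\qquad v=x_{T_1}/\rho,\qquad S'=S\setminus T_1,\qquad x'=x_{S'}. \tag{3}$$

### 2.2. The Algorithm

A *start* is an $s$-sparse vector $x^0$ with $\|x^0\|=\|y\|$, as in [7]. It is *sign-consistent* if the products $x^0_jx_j$ are all nonnegative or all nonpositive.

**Algorithm 1** (SPR-HBHTP [7]). Fix $\alpha>0$ and $\beta\ge0$, and set $x^1=x^0$. For $t\ge1$, let $\sigma^t=\operatorname{sgn}(Ax^t)$ and
$$u^t=x^t+\alpha A^T(y\odot\sigma^t-Ax^t)+\beta(x^t-x^{t-1}),\qquad S^{t+1}=\operatorname{supp}H_s(u^t),$$
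$$x^{t+1}=\arg\min\{\|Az-y\odot\sigma^t\|:\operatorname{supp}z\subseteq S^{t+1}\}.$$

The algorithm *recovers* $x$ if $x^t\in\{x,-x\}$ for all large $t$.

## 3. Convergence Analysis

For $a\sim N(0,I)$ and a measurable $\omega$ with $|\omega(h)|\le|h|$, put $F_\omega(z)=\mathbb E[\omega(\langle a,x\rangle)\operatorname{sgn}\langle a,z\rangle\,a]$. For $\omega(h)=|h|$, this is the known population map (see [11])
$$F(z)=\tfrac2\pi(\cos\psi\,\hat z+\psi x),\qquad \psi=\arcsin\langle\hat z,x\rangle. \tag{4}$$
By Cauchy–Schwarz, $\|F(z)\|\le1$.

**Lemma 1.** *Fix $x$ and $\omega$, and let $\varepsilon\le1$. With probability at least $1-Ce^{-s\log(en/s)}$, every nonzero $s$-sparse $z$ satisfies*
$$A^TAz=z+O(\varepsilon\|z\|),\qquad \frac1m\sum_i\omega(\langle a_i,x\rangle)\operatorname{sgn}\langle a_i,z\rangle\,a_i=F_\omega(z)+O(\varepsilon).$$

**Proof of Lemma 1.** The first estimate is the restricted isometry property [17, Theorem 9.27]. For the second, it suffices to test against a $1/2$-net of the $s$-sparse unit vectors, of size at most $e^{3m\varepsilon^2}$.

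Fix $u$ in the net. The variable $\phi=\omega(\langle a,x\rangle)\langle a,u\rangle$ has bounded subexponential norm. Put $\phi_1=\phi\,1_{\{|\phi|\le1/\varepsilon\}}$. Halfspaces with $s$-sparse normals have VC dimension $O(m\varepsilon^2)$. Hence the supremum over $z$ of the centered empirical mean of $\phi_1\operatorname{sgn}\langle a,z\rangle$ has expectation $O(\varepsilon)$ [18, Theorems 2.6.7 and 2.14.1]. By Bousquet's inequality [19], the supremum is $O(\varepsilon)$ with probability $1-e^{-4m\varepsilon^2}$.

Also $\mathbb E|\phi-\phi_1|\le\varepsilon\,\mathbb E\phi^2$. Bernstein's inequality therefore bounds the empirical mean of $|\phi-\phi_1|$ by $O(\varepsilon)$ with the same probability. A union bound finishes the proof. □

Let $\mathcal E$ be this event for $\omega(h)=|h|$. On $\mathcal E$, for small $\varepsilon$ and $x^t\ne0$, we have $\|y\|=1+O(\varepsilon)$ and
$$u^t=x^t+\alpha(F(x^t)-x^t)+\beta(x^t-x^{t-1})+O(\varepsilon),\qquad x^{t+1}=F(x^t)_{S^{t+1}}+O(\varepsilon). \tag{5}$$

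**Lemma 2.** *If $T=\operatorname{supp}H_s(p+\xi)$ and $|J|\le s$, then $\|p_{J\setminus T}\|\le\|p_{T\setminus J}\|+2\|\xi\|_*$.*

**Proof of Lemma 2.** Either $p+\xi$ vanishes off $T$, or $|J\setminus T|\le|T\setminus J|$. In both cases $\|(p+\xi)_{J\setminus T}\|\le\|(p+\xi)_{T\setminus J}\|$. □

**Lemma 3** ([5, Lemma 2]; [7, Lemma 5]). *For each $\theta>0$ there are $\lambda_0,c>0$ such that the following holds for $\varepsilon\le c$, with probability at least $1-e^{-cm}$. Every $s$-sparse $z$ with $\|z-x\|\le\lambda_0$ satisfies $\|y\odot\operatorname{sgn}(Az)-Ax\|\le\theta\|z-x\|$.*

Resonant parameters lie outside the range treated in [7], so we need a local statement that covers them.

**Lemma 4.** *Given $(\alpha,\beta)$, there are $\lambda,c>0$ such that the following holds for $\varepsilon\le c$, with probability at least $1-Ce^{-s\log(en/s)}$. Every run with two consecutive iterates within $\lambda$ of $x$ converges linearly and recovers $x$.*

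**Proof of Lemma 4.** Put $e_t=\|x^t-x\|$, fix a small $\theta$, and let $\varepsilon\le\theta$. While $e_t\le\lambda_0$, Lemmas 1 and 3 and the normal equations give
$$A^T(y\odot\sigma^t-Ax^t)=x-x^t+O(\theta e_t),\qquad x^{t+1}=x_{S^{t+1}}+O(\theta(e_t+e_{t+1})).$$
In particular $u^t=x+O(e_t+e_{t-1})$, so $e_{t+1}=O(e_t+e_{t-1})$ by Lemma 2. For small $\lambda$, any fixed number of further iterates thus stay within $\lambda_0$ of $x$.

Substituting the second estimate in $u^t$ gives $u^t=p+O(\theta\max_{0\le i\le2}e_{t-i})$, where
$$p=x_{S^t}+\alpha x_{(S^t)^c}+\beta(x_{S^t}-x_{S^{t-1}}).$$
Outside $X_t=S^{t-1}\setminus S^t$ we have $|p_j|\ge\min(1,\alpha)|x_j|$. By Lemma 2, the part of $x$ outside $S^{t+1}\cup X_t$ has norm $O(\theta\max_{0\le i\le2}e_{t-i})$. This part includes $x_{X_{t+1}}$, so the same bound one step earlier controls $x_{X_t}$.

Hence $e_{t+1}\le\frac12\max_{0\le i\le3}e_{t-i}$ for small $\theta$. Eventually $y\odot\sigma^t=Ax$ and $S^{t+1}\supseteq S$, so $x^{t+1}=x$. □

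### 3.1. An Example That Only Resonant Parameters Solve

We first construct the trap. It consists mostly of $v$, together with a thin layer of irrelevant coordinates that fills the rest of the support.

**Lemma 5.** *There are universal $c,C>0$ with the following property. Let $x$ be flat, use the notation (3), and assume $n\ge s^C$, $\rho\le c$ and $\varepsilon\le c\rho^2$. With probability at least $1-C/s$, there are a set $T_0\subset S^c$ of size $s-k$ and a nonnegative vector $z$ with support $T=T_0\cup T_1$ such that, for $\sigma=\operatorname{sgn}(Az)$, $r=y\odot\sigma-Az$ and $\psi=\arcsin\langle\hat z,x\rangle$:*

1. *$A_T^Tr=0$, and $A_j^Tr=\frac2\pi\psi x_j+O(\varepsilon/\sqrt s)$ for $j\notin T$;*
2. *$z_j\asymp\varepsilon/(\rho^2\sqrt s)$ on $T_0$, and $\hat z_j=(1+O(\varepsilon/\rho^2))v_j$ on $T_1$;*
3. *$(A^TAz-z)_j$ is $O(\varepsilon/\sqrt k)$ on $T_1$ and $O(\varepsilon/\sqrt s)$ elsewhere;*
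4. *$\sin\psi=\rho(1-O(\varepsilon^2/\rho^4))$ and $\|z\|=\frac2\pi(\cos\psi+\psi\sin\psi)+O(\varepsilon)$.*

**Proof of Lemma 5.** Each event used below has probability at least $1-C/s$. Put $\varepsilon_0=\sqrt{s/m}$. Since $n\ge s^C$, the ratio $\varepsilon_0\sqrt{\log s}/\varepsilon$ is as small as we wish.

*Step 1: choice of columns.* Let $D$ be diagonal with $D_{ii}=1_{\{|\langle a_i,x\rangle|>1\}}$, and put $q=DAv$. Then $\|q\|^2$ is close to $p_0=\mathbb P(|N(0,1)|>1)>0.317$.

For $j\notin S$, the numbers $\mu_j=\langle A_j,\hat q\rangle$ are independent $N(0,1/m)$. Let $T_0$ index the $s-k$ largest of them. All $|\mu_j|$ are at most $2\sqrt{\log n/m}$, and those indexed by $T_0$ are at least $\sqrt{\log n/m}$. Thus $\mu=(\mu_j)_{j\in T_0}$ has norm $\asymp\varepsilon$, and $w=\mu/\|\mu\|$ has entries $\asymp s^{-1/2}$.

Let $z$ minimize $\|y-|Az|\|$ subject to $\operatorname{supp}z\subseteq T$ and $\langle z,v\rangle\ge0$. Then $z$ is the least-squares solution for every vector in $\{\pm1\}^m$ compatible with the signs of $Az$. There are finitely many minimizers, and we choose one uniformly.

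If $(Az)_i=0$, changing the $i$th sign shows that $y_i$ times the $i$th row of $A_T$ vanishes, which has probability zero. Hence $A_T^Tr=0$.

*Step 2: localization.* Put $M(\varrho)=\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)$, so that $\langle F(z),\hat z\rangle=M(\sin\psi)$. On $\mathcal E$, the equation $A_T^Tr=0$ gives $\|z\|=M(\sin\psi)+O(\varepsilon)$.

The squared minimum is $\|y\|^2-\|Az\|^2$. Comparison with the vector $M(\rho)v$ gives $M(\sin\psi)\ge M(\rho)-O(\varepsilon)$. Since $M'(\varrho)\ge2\varrho/\pi$ and $\sin\psi=\rho\langle\hat z,v\rangle$, we obtain $\|\hat z-v\|^2=O(\varepsilon/\rho^2)$. Thus $z$ is as close to $\frac2\pi v$ as we wish.

*Step 3: the stationarity equation.* Take fresh independent $\mu'_j\sim N(0,1/m)$ for $j\in T_0$. Put $G_j=A_j+(\mu_j'-\mu_j)\hat q$ on $T_0$, and $G_j=A_j$ on $S$. After relabeling, $G$ has $2s-k$ independent $N(0,I/m)$ columns, and
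$$A_T=G_T+\hat q\nu^T,\qquad \nu=\mu-\mu'=\|\mu\|w+O(\varepsilon_0).$$
So $(Az)_i=(Gz)_i$ when $D_{ii}=0$, and $(Az)_i=(G(z+\tau v))_i$ when $D_{ii}=1$. Here $\tau=\langle\nu,z\rangle/\|q\|=O(\varepsilon)$.

Apply Lemma 1 to $G$, with both dimension and sparsity equal to $2s-k$. Use the weights $\omega_0(h)=|h|1_{\{|h|\le1\}}$ and $\omega_1(h)=|h|1_{\{|h|>1\}}$. This gives
$$G^T(y\odot\sigma)=F_{\omega_0}(z)+F_{\omega_1}(z+\tau v)+O(\varepsilon_0).$$
By rotation invariance, $F_{\omega_1}(z)=\varphi_1z+\varphi_2x$. The coefficients are smooth functions of $\|z\|$ and $\langle z,x\rangle$ away from the line $\mathbb Rx$. Since $x_T=\rho v$,
$$G_T^T(y\odot\sigma)=F(z)_T+O(\varepsilon)z+O(\varepsilon)v+O(\varepsilon_0).$$

The restriction of $G_T$ to $v^\perp$ is independent of $q$, so $G_T^T\hat q=O(1)v+O(\varepsilon_0)$. Therefore
$$A_T^TAz=z+O(\varepsilon)v+\langle\hat q,Az\rangle\|\mu\|w+O(\varepsilon_0). \tag{6}$$
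The equation $A_T^Tr=0$ now becomes, for some scalar $\Gamma$,
$$\Gamma z=\left(\tfrac2\pi\psi\rho+O(\varepsilon)\right)v+\langle\hat q,r\rangle\|\mu\|w+O(\varepsilon_0). \tag{7}$$
Its $v$-component shows that $\Gamma\asymp\rho^2$.

Next, $\langle q,y\odot\sigma\rangle=\langle F_{\omega_1}(z+\tau v),v\rangle+O(\varepsilon_0)$. This is close to $\sqrt{2/\pi}\,\mathbb E\omega_1\ge\sqrt{2/\pi}\,p_0$, while $\langle q,Az\rangle$ is close to $\frac2\pi p_0$. Hence $0.04\le\langle\hat q,r\rangle\le2$. By (7),
$$z=\langle z,v\rangle v+\langle z,w\rangle w+z^\perp,\qquad \langle z,w\rangle\asymp\varepsilon/\rho^2,\qquad\|z^\perp\|=O(\varepsilon_0/\rho^2). \tag{8}$$
This proves item 4.

*Step 4: individual entries.* Condition on $Av$, $Ax'$ and $(\mu_j)_{j\notin S}$, which determine $y,q,T,w$. The conditional law of $A_T$ is invariant under orthogonal maps of $\mathbb R^{T_1}$ fixing $v$, and under those of $\mathbb R^{T_0}$ fixing $w$.

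Consequently, the $T_1$- and $T_0$-blocks of $z^\perp$ have uniformly distributed directions in the complements of $v$ and $w$. So do the blocks of the part of $A_T^TAz-z$ orthogonal to $v$ and $w$. By concentration on the sphere, each entry is at most the norm of its block times $C\sqrt{\log s/k}$ on $T_1$, or times $C\sqrt{\log s/s}$ on $T_0$. With (6) and (8), this proves item 2, and item 3 on $T$.

Now condition also on $A_T$ and $z$, and let $p$ be $r$ or $Az$. For $j\notin T$, the variable $A_j^Tp$ is Gaussian with variance at most $\|p\|^2/m$. Its mean is $\mu_j\langle\hat q,p\rangle$ for $j\notin S$, and $x_j\langle Ax',p\rangle/\|x'\|^2$ for $j\in S'$. On $\mathcal E$,
$$\langle Ax',Az\rangle=O(\varepsilon),\qquad\langle Ax',r\rangle=\tfrac2\pi\psi\|x'\|^2+O(\varepsilon).$$
A union bound over $j$ completes items 1 and 3. □

**Theorem 1** (Dichotomy). *Fix $\alpha>0$ and $\beta\ge0$. For every sufficiently small $\kappa>0$ there is $C=C(\alpha,\beta,\kappa)$ with the following property. Let $x$ be flat, and assume*
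$$n\ge s^C,\qquad\varepsilon\le1/C,\qquad k:=\lfloor\kappa^2s\,\varepsilon^{2/3}\rfloor\ge1.$$
*Put $\rho=\sqrt{k/s}$, so that $m\asymp\kappa^6\rho^{-6}s\log n$. With probability at least $1-C/s$, there is a sign-consistent start $x^0$ with $\rho/2\le\operatorname{cor}(x^0)\le\rho$ such that:*

*(a) if $\alpha\ne\alpha_*$ and $\beta\ne\beta_*$, then $x^t=x^2$ for all $t\ge2$, and $x^2$ is parallel to $x^0$;*

*(b) if $\alpha=\alpha_*$ or $\beta=\beta_*$, then Algorithm 1 recovers $x$.*

*Given $\kappa$, the construction of $x^0$ does not involve $\alpha$ or $\beta$.*

**Proof of Theorem 1.** Take $z$ from Lemma 5 and put $x^0=\Lambda z$, where $\Lambda=\|y\|/\|z\|=\frac\pi2+O(\rho^2)$. If $x^t$ is a positive multiple of $z$ and $S^{t+1}=T$, then $x^{t+1}=z$. We have
$$u^1=(\Lambda-\alpha(\Lambda-1))z-\alpha(\Lambda-1)(A^TAz-z)+\alpha A^Tr. \tag{9}$$
If $x^2=z$, then
$$u^2=(1-\beta(\Lambda-1))z+\alpha A^Tr. \tag{10}$$

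*Part (a).* By Lemma 5, the entries of (9) and (10) on $T$ are, respectively,
$$\left(\tfrac\pi2(1-\alpha/\alpha_*)+O(\rho^2)\right)z_j,\qquad\left(1-\beta/\beta_*+O(\rho^2)\right)z_j.$$
Here $z_j\ge c\kappa^{-3}\rho/\sqrt s$. Off $T$, the entries are $O(\alpha\rho/\sqrt s)$. These constants do not depend on $\kappa$.

For small $\kappa$, therefore, $\alpha\ne\alpha_*$ gives $x^2=z$, and $\beta\ne\beta_*$ then gives $x^3=z$. From then on $u^t=z+\alpha A^Tr$, which again selects $T$.

*Part (b).* Constants may now depend on $\kappa$, so $\varepsilon\asymp\rho^3$. Lemma 5 gives
$$\hat z=v+O(\rho),\qquad\psi=\rho+O(\rho^3),\qquad\tfrac\pi2-\Lambda=\tfrac\pi4\rho^2+O(\rho^3).$$

*Step 1: the true support is selected.* Let $t_0=1$ if $\alpha=\alpha_*$, and $t_0=2$ otherwise. The coefficient of $z$ in $u^{t_0}$ is $(\alpha_*-1)(\frac\pi2-\Lambda)$ or $\beta_*(\frac\pi2-\Lambda)$, respectively. By Lemma 5, the entries of $u^{t_0}$ are $\asymp\rho/\sqrt s$ on $S$ and $O(\rho^3/\sqrt s)$ elsewhere. Thus $S^{t_0+1}=S$. With $V=\hat z_{T_1}$,
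$$x^{t_0+1}=\tfrac2\pi(\cos\psi\,V+\psi x)+O(\rho^3). \tag{11}$$

*Step 2: the part $v$ survives the next selection.* Momentum may bring $T_0$ back. We claim that nevertheless
$$\|v_{(S^{t_0+2})^c}\|=O(\rho). \tag{12}$$
By (5), $u^{t_0+1}=c_1v+O(\rho)$, where $c_1=\frac2\pi$ if $t_0=2$, and $c_1=\frac2\pi(1-\beta/\beta_*)$ if $t_0=1$. Lemma 2 gives (12) unless $(\alpha,\beta)=(\alpha_*,\beta_*)$.

In that remaining case, $\alpha=1+\beta=\pi\beta/2$. Put $\vartheta=\|\hat z_{T_0}\|$, which is at least $4\rho$ for small $\kappa$. The vector $\cos\psi\,V+\psi x$ has squared norm $1-\vartheta^2+2\rho^2+O(\rho^4)$ and correlation $2\rho+O(\rho^3)$. Hence
$$u^2/\beta=\tfrac\pi2F(x^2)-\hat z+O(\rho^3)=\tfrac12(\vartheta^2-7\rho^2)V+3\rho x-\hat z_{T_0}+O(\rho^3).$$
The main term is at least $7\rho/\sqrt s$ on $T_1$, and at most $3\rho/\sqrt s$ off $T$.

Suppose $l$ indices of $T_1$ are missed. Then $u^2$ vanishes on them, or at least $l$ indices outside $T$ are selected. In either case $4\rho\sqrt{l/s}=O(\rho^3)$, which proves (12).

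*Step 3: growth to constant correlation.* Write $F(x^t)=b_tx^t+B_tx$, where $b_t=2\cos\psi_t/(\pi\|x^t\|)$ and $B_t=2\psi_t/\pi$. Let $p^{t_0+1}$ be the main term of (11), and define
$$Q^t=b_tp^t+B_tx,\qquad p^{t+1}=Q^t_{S^{t+1}},\qquad e_t=\|x^t-p^t\|.$$
As long as the $\psi_t$ are positive, these vectors are nonnegative and supported in $S$. By (5), $e_{t+1}\le b_te_t+O(\varepsilon)$. Put $E_t=e_t+e_{t-1}+\varepsilon$.

Let $t\ge t_0+2$, and suppose that $b_t$ and $b_{t-1}$ are sufficiently close to $1$. Then $u^t=P+O(E_t)$, where
$$P=(1+\alpha(b_t-1))p^t+\alpha B_tx+\beta(p^t-p^{t-1}).$$
On $S^t$ we have $p^t_j\ge b_{t-1}p^{t-1}_j$, so $P_j\ge p_j^t/2+\alpha B_tx_j$. Off $S^t\cup S^{t-1}$ we have $P_j=\alpha B_tx_j$. Hence $P_j\ge cQ^t_j$ outside $X_t=S^{t-1}\setminus S^t$.

By Lemma 2, the part of $Q^t$ outside $S^{t+1}\cup X_t$ is $O(E_t)$. In particular, $B_t\|x_{X_{t+1}}\|=O(E_t)$. On $X_t$ we have $Q^t=B_tx$. There are two consequences.

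First, by (11) and (12), $x^t=\frac2\pi v+O(\rho)$ for $t_0+1\le t\le t_0+3$. Nonnegativity of $p^t$ gives $\psi_t\asymp\rho$ at these times.

Second, for $t\ge t_0+3$, as long as the multipliers $b_i$ stay close to $1$,
$$x^{t+1}=F(x^t)+O(E_t+E_{t-1}B_t/B_{t-1}). \tag{13}$$

Fix a small $\eta=\eta(\alpha,\beta)$. While $\psi_t\le\eta$ and the error in (13) is at most $\rho^{5/2}$, formula (4) gives
$$\tfrac32\le\psi_{t+1}/\psi_t\le\tfrac52,\qquad b_{t+1}=1+O(\psi_t^2).$$
There are thus $O(\log(1/\rho))$ such steps, and all products of consecutive $b_t$ are bounded. It follows that $e_t=O(\rho^3\log(1/\rho))$, which closes the induction. So $\psi_t$ eventually exceeds $\eta$.

*Step 4: convergence.* Unroll (13) at the first such time. Both $x^{t-1}$ and $x^t$ have the form
$$x^i=\lambda_ix+(\text{a bounded vector supported on }T_1)+o(1),\qquad\lambda_i=\langle x^i,x\rangle, \tag{14}$$
with $\lambda_t\ge c\eta$ and $\lambda_t\ge\lambda_{t-1}-o(1)$.

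Put $\Phi(\varrho)=\frac2\pi(\varrho\sqrt{1-\varrho^2}+\arcsin\varrho)$. This function is increasing and strictly concave on $[0,1]$, and it fixes $0$ and $1$. Since $\|x^t\|\le1+o(1)$, the vector $F(x^t)$ has the form (14) with coefficient
$$\lambda^+=\Phi(\sin\psi_t)\ge\Phi(\min(\lambda_t,1))-o(1)\ge\lambda_t-o(1).$$
So $u^t$ has this form with coefficient at least $\lambda_t-o(1)$. By Lemma 2, $S^{t+1}$ misses only $o(1)$ of $x'$. Thus (14) holds for $x^{t+1}$, with $\lambda_{t+1}=\lambda^++o(1)$.

After a bounded number of repetitions, two consecutive $\lambda_t$ are as close to $1$ as we wish. Since $\|x^t-x\|^2\le2-2\lambda_t+o(1)$, Lemma 4 applies. □

### 3.2. Recovery at the Resonant Step Size

**Theorem 2** (Enlarged basin). *There is a universal $C$ with the following property. Fix an $s$-sparse unit vector $x$ and $\rho_0\in(0,1]$, and let $(\alpha,\beta)=(\alpha_*,0)$. With probability at least $1-Ce^{-s\log(en/s)}$:*

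*(a) if $m\ge C\rho_0^{-4}s\log(en/s)$, Algorithm 1 recovers $x$ from every start with $\operatorname{cor}(x^0)\ge\rho_0$;*

*(b) if $m\ge C\rho_0^{-2}s\log(en/s)$, it recovers $x$ from every sign-consistent start with $\operatorname{cor}(x^0)\ge\rho_0$.*

*In both cases it enters the region of Lemma 4, around $x$ or $-x$, within $C\log(2/\rho_0)$ iterations.*

**Proof of Theorem 2.** We work on $\mathcal E$ and assume $\langle x^0,x\rangle>0$. Write the current iterate as $\tau z$, with $\|z\|=1$ and $0<\tau\le1+O(\varepsilon)$. Put
$$\rho=\langle z,x\rangle=\sin\psi,\quad\chi=\cos\psi,\quad\gamma=\chi-\tau,\quad p=\gamma z+\psi x,\quad f=\chi z+\psi x.$$
Since $2\alpha_*/\pi=\alpha_*-1$, formula (5) says that the next support is $T=\operatorname{supp}H_s(p+O(\varepsilon))$. The next iterate is $\frac2\pi f_T+O(\varepsilon)$. Primes refer to that iterate.

Let $D=S\setminus T$, $d=\|x_D\|$, $a=\|z_D\|$ and $b=\|z_{T\setminus S}\|$, so that $a^2+b^2\le1$. Define $N=\langle f_T,x\rangle$ and the gain $g=N-\chi\rho$. Then
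$$\psi-g=\langle f_D,x_D\rangle=\psi d^2+\chi\langle z_D,x_D\rangle. \tag{15}$$
Lemma 2 with $J=S$ gives
$$\|p_D\|\le|\gamma|b+O(\varepsilon),\qquad\psi d\le|\gamma|(a+b)+O(\varepsilon). \tag{16}$$

*Step 1: reaching constant correlation.* Choose a small $\delta$, then a small $\rho_*$, and then a large $C$. Suppose that the start has $\rho\le\rho_*$.

At the first step $|\gamma|\le\psi^2/2+O(\varepsilon)$, so $d\le0.71\psi+O(\varepsilon/\psi)\le\delta$. In case (a), $d\le0.8\psi$, and hence $\langle z_T,x\rangle\ge\rho-d\ge0$. In case (b), $\langle z_T,x\rangle\ge0$ by sign-consistency. In both cases $N\ge\psi(1-\delta^2)$. Thus $\tau'\le0.7$ and $\rho'\ge\rho/2$. Put $J=S^2$, so that $\|x_{J^c}\|\le\delta$.

Suppose now that the current iterate satisfies
$$\rho_0/2\le\rho\le\rho_*,\qquad\tau\le0.7,\qquad\|z_{J^c}\|\le4\delta\rho.$$
Then $1\le\chi/\gamma\le4$ and $\|p_{J^c}\|\le5\delta\psi$. Lemma 2 gives $\|p_{T^c}\|\le11\delta\psi$.

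Since $f=(\chi/\gamma)p-(\chi/\gamma-1)\psi x$, we get $\psi-g\le44\delta\psi$, and so $N\ge1.9\rho$. The next iterate has inner product at least $1.2\rho$ with $x$ and norm at most $0.7$. Its part outside $J$ has norm at most $\frac2\pi\cdot5\delta\psi+O(\varepsilon)\le4\delta\cdot1.2\rho$. The conditions on $\tau$ and $z_{J^c}$ therefore persist, and $\rho'\ge1.7\rho$. After $O(\log(2/\rho_0))$ steps, $\rho>\rho_*$.

The rest of the proof concerns a bounded number of steps, beginning with $\rho>\rho_*$. Step 3 keeps $\rho$ bounded below during these steps, so all error terms are $o(1)$.

*Step 2: the gain is positive.* We claim that
$$g\ge0.01\,\psi\rho^2. \tag{17}$$
We use three cases.

*Case A: $\gamma\le\sqrt\varepsilon$.* Then $|\gamma|\le1-\chi+o(1)$. We have $(a+b)^2\le2$ and $a(a+b)\le1.21$. So (15) and (16) give
$$\frac{\psi-g}{\psi}\le\frac{1-\chi}{\psi^2}\,(2-0.79\chi)+o(1)\le0.92.$$
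For the last bound, $(1-\chi)/\psi^2$ is at most $0.5$ when $\chi\ge1/2$, and at most $0.456$ otherwise.

*Case B: $\sqrt\varepsilon<\gamma\le0.26\chi$ and $\rho\ge0.28$.* Put $X=\psi x_D$ and $Z=\gamma z_D$. By (16),
$$\|X\|^2+2\langle X,Z\rangle+2\|Z\|^2\le\gamma^2+O(\varepsilon).$$
The quadratic form $0.06\|X\|^2-0.36\langle X,Z\rangle+0.64\|Z\|^2$ is nonnegative. Hence
$$\psi(\psi-g)\le\frac\chi\gamma\left(0.26\|X\|^2+\langle X,Z\rangle\right)\le0.32\chi\gamma+o(1)\le0.0767+o(1).$$
As $\psi^2\ge0.0784$, this gives $g\ge0.02\psi$.

*Case C: $\gamma>\sqrt\varepsilon$ and $\gamma\ge0.26\chi$.* Lemma 2 with $J=\operatorname{supp}z$ gives $\|p_{J\setminus T}\|\le\psi\|x_T\|+O(\varepsilon)$. Since $4\gamma\psi z_jx_j\le p_j^2$,
$$\langle z_{T^c},x\rangle\le\frac{\psi\|x_T\|^2}{4\gamma}+o(1),\qquad\text{so}\qquad g\ge0.038\,\psi\|x_T\|^2-o(1).$$
If $\gamma\ge\psi/2$, the first inequality gives $\rho\le\frac32\|x_T\|+o(1)$. Otherwise (16) gives $\|x_T\|^2\ge\frac12-o(1)$. Both alternatives imply (17).

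These cases are exhaustive. The start belongs to Case A. For later iterates, use $\chi^2\le1-4\psi^2/\pi^2$ to obtain
$$\|f_T\|^2\le\chi^2+2\psi N\le1+\pi^2N^2/4. \tag{18}$$
Thus $\tau'^2\le4/\pi^2+\pi^2\tau'^2\rho'^2/4+o(1)$. If $\rho'\le0.28$, then $\tau'\le0.71<0.74\chi'$. So every later iterate with $\rho\le0.28$ belongs to Case C.

*Step 3: the start is forgotten.* By (17), $N\ge\chi\rho$ and $N\ge c\psi$. The first inequality in (18) then gives $\rho'^{-2}\le\rho^{-2}+C_1$ for a universal $C_1$. After $i$ steps,
$$\rho^2\ge(\rho_*^{-2}+C_1i)^{-1}. \tag{19}$$

We track numbers $\ell$ and $h$ such that
$$z/\rho=\lambda\odot x+\xi,\qquad0\le\lambda_j\le\ell,\qquad\|\xi\|\le h.$$
Initially $\ell=0$ and $h=1/\rho_*$. Put $\theta=\chi\rho/N$. Since $f_T/N=\theta(z/\rho)_T+(\psi/N)x_T$, we may take
$$h'=\theta h+o(1),\qquad\ell'=\theta\ell+(1-\theta)\,\psi/g. \tag{20}$$
By (17), $\theta\le1-0.009\rho^2$, and the lower bounds in (19) have a divergent sum. Given a new small constant $\delta$, we therefore reach $h\le\delta$ in boundedly many steps, with $\ell$ bounded. This persists during the remaining steps. By (16), from now on $\|p_D\|\le2\delta\psi$.

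*Step 4: convergence.* By (20), a sustained bound $g\ge c_2\psi$ drives $\ell$ geometrically below any number exceeding $1/c_2$. We use this three times.

First, if $\rho\le0.28$, then $1\le\chi/\gamma\le4$, so $\psi-g=O(\delta\psi)$ as in Step 1. If $\rho>0.28$, then
$$\psi(\psi-g)=\langle p_D+\tau z_D,\,p_D-\gamma z_D\rangle\le(1-\chi)a^2+O(\delta). \tag{21}$$
Since $1-\chi\le\psi^2/2$, we have $g\ge0.49\psi$ in both cases. Hence eventually $\ell\le2.05$.

Second, put $\Omega(\psi)=\rho(1-\chi)/\psi$. This function increases to $2/\pi$ on $(0,\pi/2]$. We have
$$p=(\psi+\gamma\rho\lambda)\odot x+O(\delta\psi),\qquad\psi+\gamma\rho\lambda_j\ge\psi(1-\ell\Omega)-o(1).$$
Using $\|p_D\|\le2\delta\psi$ and (15), we conclude that
$$\ell\le2.05\ \text{ and }\ \ell\Omega\le0.98\quad\Longrightarrow\quad d=O(\delta)\ \text{ and }\ g\ge(1-O(\delta))\psi. \tag{22}$$
This applies when $\chi\ge0.4$, where $\Omega<0.475$.

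When $\chi<0.4$, use the identity $(\psi+\gamma\rho)z=\rho p+\psi(z-\rho x)$ together with $\|z-\rho x\|=\chi$. The function $\psi-(1-\chi)\rho$ has derivative $\chi(2\chi-1)\le0$ there, so it is at least $\pi/2-1$. Hence $a\le\psi\chi/(\pi/2-1)+O(\delta)$, and (21) gives
$$\frac{\psi-g}\psi\le\frac{(1-\chi)\chi^2}{(\pi/2-1)^2}+O(\delta)\le0.3.$$
Thus $g\ge0.7\psi$ in all cases, and eventually $\ell\le1.5$.

Third, $1.5\cdot2/\pi<0.98$, so (22) now holds for every $\psi$. Eventually $\ell\le1+O(\delta)$. Then
$$1-O(\delta)\le\|\rho\lambda\odot x\|^2\le\ell\rho(\rho+\delta),$$
so $\rho=1-O(\delta)$. As $d=O(\delta)$, the next two iterates equal $x+O(\sqrt\delta)$. Lemma 4 finishes the proof. □

### 3.3. A Lower Bound for All Parameters

**Theorem 3** (Optimality of Theorem 2(b)). *There are universal $c,C>0$ with the following property. Let $x$ be flat, use the notation (3) with $1\le k\le s/2$, and assume*
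$$s^{100}\le n\le e^s,\qquad s\le m\le c\rho^{-2}s\log n.$$
*Fix any $\alpha>0$ and $\beta\ge0$. Take the sign-consistent start $x^0=\|y\|v$, whose correlation is $\rho$. With probability at least $1-C/s$, no iterate $x^t$ with $t\le n^{1/4}$ has a nonzero entry in $S'$. In particular, none of them equals $\pm x$.*

**Proof of Theorem 3.** We may assume that $s$ is large. Note that $m\le s^3\le n^{0.03}$. Put $L=\sqrt{\log n/m}$.

The sets $\{a\in\mathbb R^m:|\langle a,r\rangle|>0.9L\}$, indexed by unit vectors $r$, form a class of VC dimension $O(m)$. Each has probability at least $n^{-0.41}$ under $N(0,I/m)$. With probability $1-e^{-m}$, their frequencies among the columns outside $S$ deviate uniformly by $O(\sqrt{m/n})=O(n^{-0.48})$. On that event,
$$\#\{j\notin S:|A_j^Tr|>0.9L\|r\|\}\ge3s\qquad\text{for every }r\ne0. \tag{23}$$

Consider the restricted run that may select only indices outside $S'$. Its residuals $r^t=y\odot\sigma^t-Ax^t$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $y$ and $(A_j)_{j\notin S'}$. Let $r$ be any $\mathcal G$-measurable unit vector. For $j\in S'$,
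$$A_j=\frac{x_j}{\|x'\|^2}Ax'+\zeta_j,$$
where $\zeta_j$ is centered Gaussian, independent of $\mathcal G$, with covariance at most $I/m$. Thus $|\langle\zeta_j,r\rangle|\le0.8L$, except with probability $2n^{-0.32}$.

Write $Ax'=\varsigma\odot y-\rho Av$, where $\varsigma=\operatorname{sgn}(Ax)$. Given $\mathcal G$, the signs $\varsigma_i$ are independent, with means
$$\tanh\big(m\rho\,y_i(Av)_i/(1-\rho^2)\big).$$
Use $|\tanh h|\le|h|$ and Chebyshev's inequality for the resulting Gaussian moments. With probability $1-C/m$,
$$\|\mathbb E[Ax'\mid\mathcal G]\|\le C\rho,\qquad\|y\|_\infty\le2\sqrt{\log m/m}.$$
On this event, Hoeffding's inequality gives $|\langle Ax',r\rangle|\le C\rho+3L\sqrt{\log m}$, except with probability $2/n$. After multiplication by $x_j/\|x'\|^2\le2/\sqrt s$, this is less than $0.1L$ for small $c$ and large $s$.

Take a union bound over $j\in S'$ and $t\le n^{1/4}$. With probability $1-C/s$, all these pairs satisfy $|A_j^Tr^t|\le0.9L\|r^t\|$.

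Suppose the true and restricted runs agree through time $t$. Then $u^t_j=\alpha A_j^Tr^t$ outside $\operatorname{supp}x^t\cup\operatorname{supp}x^{t-1}$, and in particular on $S'$. If $r^t=0$, the entries on $S'$ vanish. Otherwise, by (23), at least $s$ other entries exceed all of them in modulus. In both cases no index of $S'$ is selected, and the runs agree at time $t+1$. □

## 4. Comparison with the Source Paper

Conditions (13) and (14) of [7] imply $\alpha<1+1/\sqrt2$ and $\beta<1/\sqrt2$. Every pair admitted there is therefore nonresonant, as is the pair $(2,0.7)$ used in its experiments.

For such pairs, in the regime of Theorem 1, the radius $1/8$ cannot be enlarged to include all starts with correlation $c(s\log n/m)^{1/6}$. At $(\alpha_*,0)$, correlation $C(s\log n/m)^{1/4}$ always suffices. For sign-consistent starts, $C(s\log n/m)^{1/2}$ suffices.

Theorem 1 also gives a provable benefit of momentum. For each step size $\alpha\ne\alpha_*$, there is a start from which SPR-HTP stalls forever, while SPR-HBHTP with the same step size and $\beta=\beta_*$ recovers the signal exactly.

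We ran no experiments. The step size $\alpha=3$, the tested value nearest to $\alpha_*$, is reported in [7, Section 4.1] to do worse than $\alpha=2$. For large $s$, the value $\alpha=2$ in turn does worse than $4$ and $6$. A resonant first step largely discards the initial support, which could hurt when that support is informative. This is only a possible explanation of the dip.

## 5. Conclusions

The worst-case basin of SPR-HBHTP depends polynomially on two exceptional parameter values. For flat signals and $s^C\le n\le e^s$, the best order of measurements for recovery from all sign-consistent starts of correlation $\rho\ge s^{-1/2}$, within $n^{1/4}$ iterations, is bounded below by $\rho^{-2}s\log n$. The pair $(\alpha_*,0)$ achieves exact recovery at that order. Fixed nonresonant parameters still have permanent traps at order $\rho^{-6}s\log n$ when $\rho$ is small.

The trap depends on $A$ and $x$. This is the relevant notion for guarantees that hold uniformly over starts, as in [7]. We do not claim that spectral initialization produces the trap, and we do not improve the $s^2\log n$ bound for that initialization.

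Three questions remain open here:

- whether the exponent $6$ is sharp for each nonresonant pair;
- whether the exponent $4$ in Theorem 2(a) is necessary without sign-consistency;
- whether Theorem 2 extends to resonant pairs with $\beta>0$, for which we have proved recovery only on the example of Theorem 1.
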